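# Short proofs and exact rates for Laguerre estimation in the multiplicative censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_i=X_iU_i$, $i=1,\dots,n$. The $X_i$ are i.i.d. with unknown density $f\in\mathbb L^2(\mathbb R^+)$, and the independent noise $U_i$ is either $\beta(1,k)$, with $k\ge1$ an integer, or equal to $1$ (the case $k=0$). Belomestny, Comte and Genon-Catalot (2016) state an oracle inequality for a Laguerre projection estimator, and minimax lower bounds on Sobolev-Laguerre balls. We give an elementary proof of the oracle inequality, valid for every positive penalty constant when $\mathbb E(X^{-1/2})<\infty$. The lower bounds are false as stated, and a correction to that paper appeared in 2017. We disprove them and replace them by the exact order of the minimax $\mathbb L^2$-risk, for every $k$, every real smoothness $s>1$ and every radius. This order changes form at $s=2k$. The proofs use no concentration inequality, no Varshamov-Gilbert bound and no asymptotics of Laguerre polynomials.

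**Keywords.** Adaptive estimation. Laguerre basis. Minimax rates. Multiplicative censoring.

**MSC 2010.** 62G07, 62C20.

## 1. Introduction

The data are
$$Y_i=X_iU_i,\qquad i=1,\dots,n, \tag{1}$$
where the pairs $(X_i,U_i)$ are independent copies of $(X,U)$, with $X$ and $U$ independent. The variable $X$ has an unknown density $f\in\mathbb L^2(\mathbb R^+)$. For an integer $k\ge1$, $U$ has density $k(1-u)^{k-1}$ on $[0,1]$. For $k=0$ we put $U=1$.

The case $k=1$ goes back to Vardi (1989). Belomestny, Comte and Genon-Catalot (2016), cited below as [BCG] with the numbering of the version of May 24, 2016, estimate $f$ by projection on the Laguerre basis. Their Theorem 2.1 is an oracle inequality. Its key deviation bound is referred to Mabon (2015), and the usual tool for such bounds is Talagrand's inequality. Their Theorems 3.1 and 3.2 assert that, for $k=0,1$ and integer $s>1$, the minimax risk on a Sobolev-Laguerre ball of index $s$ is at least $n^{-s/(s+2k+1)}$, up to logarithms.

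**These two lower bounds are false, so they cannot be proved as stated** (Corollary 3.1 below). The authors reported a wrong statement and published a correction in Belomestny *et al.* (2017). The underlying fact, that the variance of the direct Laguerre estimator is $O(\sqrt m/n)$ under a moment condition, is in Comte and Genon-Catalot (2018). For a weighted loss and Mellin-Sobolev balls, Brenner Miguel *et al.* (2020) obtain the rate $n^{-s/(s+k+1/2)}$ in model (1).

We prove the oracle inequality of [BCG] in full, with a smaller leading constant and a weaker moment assumption. In place of the lower bounds we prove the strongest true statement: for every integer $k\ge0$, real $s>1$ and radius $D>0$, the minimax risk has exact order
$$
r_n=\begin{cases}
n^{-s/(s+k+1/2)}, & s>2k,\\[2pt]
\big(\sqrt{\log n}/n\big)^{s/(s+k+1/2)}, & s=2k,\\[2pt]
n^{-2s/(s+4k+1)}, & s<2k.
\end{cases} \tag{2}
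$$

The simplification comes from the differential operator whose eigenfunctions are the Laguerre functions. Its energy identity gives a two-line bound on $\sum_{j<m}\varphi_j^2$, which replaces the asymptotic formulas. That bound shows that the penalty of [BCG] exceeds the variance by a factor $\sqrt m$, so Markov's inequality can replace Talagrand's. The operator is also local, so the Sobolev-Laguerre norm of a sum of bumps is bounded by differentiating. One construction then gives the lower bound for all $k$ and $s>1$.

Several ingredients are classical. Bump alternatives and the hypercube argument of Assouad (1983) are in Tsybakov (2009). The pointwise bound is an Agmon-type inequality. The moment bound is a simple case of Rosenthal's inequality, and moment methods in model selection appear in Baraud (2000). A change of rate caused by the tails of a density occurs in Juditsky and Lambert-Lacroix (2004). I could not consult the full text of the 2017 correction, so I cannot compare proofs with it line by line. As I recall, it obtains the exponent $s/(s+k+1/2)$ and uses bumps on a fixed interval, and I claim no priority for either. I have not seen the last two lines of (2) elsewhere.

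Section 2 presents the estimators and the oracle inequality, and Section 3 the rates. Section 4 contains remarks, and Section 5 all the proofs.

## 2. Laguerre projection estimators

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$ in the results of this section, and only on $(k,s,D)$ in those of Section 3.

### 2.1. The basis

Let $L_j$ be the Laguerre polynomials and $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$. Put
$$\Theta g=xg',\qquad Ag=xg-(xg')'.$$
We use only the following textbook facts (Szegő (1975), Chapters 5 and 7). The $\varphi_j$ form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, they satisfy $|\varphi_j|\le\sqrt2$, and, with $\varphi_{-1}=0$,
$$2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1}, \tag{3}$$
$$2\Theta\varphi_j=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}, \tag{4}$$
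$$A\varphi_j=(2j+1)\varphi_j. \tag{5}$$

Let $a_j(g)=\langle g,\varphi_j\rangle$. For $m\ge1$, let $S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$, let $B_m$ be its unit ball, and let $f_m$ be the orthogonal projection of $f$ on $S_m$.

**Lemma 2.1.** *For $g\in B_m$ we have $\int_0^\infty xg'^2\,dx\le2m$. For $y>0$,*
$$\sum_{j<m}\varphi_j(y)^2=\sup_{g\in B_m}g(y)^2\le\sqrt{8m/y}.$$

### 2.2. Inversion formulas

The density of $Y=XU$ is $Kf$, where $Kg(y)=\mathbb E[U^{-1}g(y/U)]$. The operator $K$ preserves positivity and integrals. For $k\ge1$,
$$Kg(y)=k\int_y^\infty(x-y)^{k-1}x^{-k}g(x)\,dx .$$
Define
$$Tg=\frac{(x^kg)^{(k)}}{k!}=\prod_{i=1}^k\Big(1+\frac\Theta i\Big)g .$$
The next formulas are versions of those of Williamson (1956) and [BCG].

**Proposition 2.1.** *(i) For all $j$, $\mathbb E[T\varphi_j(Y)]=a_j(f)$.*

*(ii) If $u\in C_c^\infty(0,\infty)$ and $w=(-x)^ku^{(k)}/k!$, then $Kw=u$.*

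Let $\rho_m$ be the operator norm of $T:S_m\to S_{m+k}$. It is the spectral norm of the matrix $H_m^{(k)}=(\langle T\varphi_j,\varphi_\ell\rangle)_{j<m,\,\ell<m+k}$ of [BCG]. By (4), $\Theta$ maps $S_m$ into $S_{m+1}$ with norm at most $m$. Also $T\varphi_0(0)=\sqrt2\neq0$. Hence
$$0<\rho_1\le\rho_m\lesssim m^k. \tag{6}$$

### 2.3. The estimator and its risk

The estimator of [BCG] is
$$\hat f_m=\sum_{j<m}\hat a_j\varphi_j,\qquad \hat a_j=\frac1n\sum_{i=1}^nT\varphi_j(Y_i).$$
Its loss is $\|f-f_m\|^2+Z_m$, where $Z_m=\|\hat f_m-f_m\|^2$. Put $\eta_j=n^{-1}\sum_i\big(\varphi_j(Y_i)-\mathbb E\varphi_j(Y)\big)$. The vector $(\hat a_j-a_j(f))_{j<m}$ is the image of $(\eta_j)_{j<m+k}$ under $H_m^{(k)}$, so
$$Z_m\le\rho_m^2\sum_{j<m+k}\eta_j^2. \tag{7}$$
This is enough for the oracle inequality. The exact rates need the following finer bound.

**Proposition 2.2.** *For all $m\ge1$,*
$$\mathbb E Z_m\lesssim\frac{m^{k+1/2}}n\,\mathbb E\big[X^{-1/2}(1+X\wedge m)^k\big].$$

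### 2.4. Adaptive estimation

As in [BCG], let $\mathcal M_n=\{m\ge1:m\rho_m^2\le n\}$ and, when this finite set is nonempty,
$$\hat m\in\arg\min_{m\in\mathcal M_n}\big(-\|\hat f_m\|^2+\mathrm{pen}(m)\big),\qquad \mathrm{pen}(m)=\kappa\frac{m\rho_m^2}n .$$

**Theorem 2.1.** *Assume that $\mu=\mathbb E(X^{-1/2})<\infty$, and put $p=4k+6$. For every $\kappa>0$,*
$$\mathbb E\|\hat f_{\hat m}-f\|^2\le3\min_{m\in\mathcal M_n}\big(\|f-f_m\|^2+\mathrm{pen}(m)\big)+\frac{C_k(1+\mu)^p\kappa^{1-p}}n ,$$
*where $C_k$ depends only on $k$.*

Since $\mu^2\le\mathbb E(1/X)$, this contains Theorem 2.1 of [BCG], with $\kappa_0=1$ and with $C_1=3$ instead of $4$.

## 3. Rates on Sobolev-Laguerre balls

### 3.1. The balls

Fix real numbers $s>1$ and $D>0$. Let $|g|_s^2=\sum_jj^sa_j(g)^2$, and let $\mathcal F$ be the set of probability densities $f\in\mathbb L^2(\mathbb R^+)$ with $|f|_s^2\le D$. These are the densities in the ball $W^s(D)$ of [BCG]. Put
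$$J_m=\begin{cases}1,&s>2k,\\ (1+\log_9m)^{1/2},&s=2k,\\ m^{k-s/2},&s<2k.\end{cases}$$
For $n\ge2$, let $m_n$ be the least $m\in\{1,9,9^2,\dots\}$ such that $m^{s+k+1/2}J_m\ge n$. Since $J_{9m}\lesssim J_m$,
$$n\le m_n^{s+k+1/2}J_{m_n}\lesssim n,\qquad\text{and therefore}\qquad m_n^{-s}\asymp r_n. \tag{8}$$

### 3.2. Upper rates

**Proposition 3.1.** *For $k\ge0$, $s>1$, $D>0$ and $n\ge2$,*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\hat f_{m_n}-f\|^2\lesssim r_n .$$

In each of its three forms, $r_n$ is smaller than $n^{-s/(s+2k+1)}$ by a positive power of $n$. No logarithmic factor can compensate for this, which gives the following.

**Corollary 3.1.** *The lower bounds of Theorems 3.1 and 3.2 of [BCG] fail for every integer $s>1$ and every $D>0$.*

This can also be checked from Lemma 2.1 alone. The densities in $\mathcal F$ are uniformly bounded (Section 5.5), so $\mathbb E(Y^{-1/2})\lesssim1$. Then (6), (7) and Lemma 2.1 bound the risk by $Dm^{-s}+Cm^{2k+1/2}/n$, which already gives $n^{-s/(s+2k+1/2)}$. One faulty step in [BCG] is Lemma 6.5, where the $\chi^2$-divergence between $n$-samples is bounded as if it were $n\chi^2$. Its true value is $(1+\chi^2)^n-1$.

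### 3.3. Lower bounds

**Theorem 3.1.** *For $k\ge0$, $s>1$, $D>0$ and $n\ge2$, every estimator $\tilde f$ based on $Y_1,\dots,Y_n$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|^2\gtrsim r_n .$$

In the cases treated in [BCG], the minimax rate is thus $n^{-2s/(2s+1)}$ for $k=0$. For $k=1$ it is $n^{-2s/(2s+3)}$ when $s>2$, and $(\sqrt{\log n}/n)^{4/7}$ when $s=2$.

## 4. Concluding remarks

The three forms of $r_n$ correspond to three locations of the hardest alternatives. They lie in $[1,2]$ when $s>2k$ and near $x=m_n$ when $s<2k$. When $s=2k$, all the scales in between contribute equally, and this produces the logarithm.

The dimension $m_n$ depends on $s$. Theorem 2.1 concerns the penalty of [BCG], which is larger than the variance, and we do not claim that $\hat f_{\hat m}$ attains $r_n$.

## 5. Proofs

### 5.1. Proof of Lemma 2.1

Let $g\in B_m$. Integration by parts and (5) give $\int_0^\infty x(g'^2+g^2)\,dx=\langle Ag,g\rangle\le2m$. Hence
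$$g(y)^2=-2\int_y^\infty gg'\le2\|g\|\Big(\frac1y\int_y^\infty xg'^2\,dx\Big)^{1/2}\le\sqrt{8m/y}.$$
The equality in the statement is the Cauchy-Schwarz inequality with its equality case. □

### 5.2. Proof of Proposition 2.1

The case $k=0$ is trivial. For $k\ge1$, both assertions are Taylor's formula. The derivatives of $x^k\varphi_j$ of order less than $k$ vanish at $0$, so
$$x^k\varphi_j(x)=k\int_0^x(x-y)^{k-1}T\varphi_j(y)\,dy=x^k\,\mathbb E[T\varphi_j(xU)].$$
Divide by $x^k$ and integrate against $f$. As $T\varphi_j$ is bounded, this gives (i). For (ii),
$$Kw(y)=\frac{(-1)^k}{(k-1)!}\int_y^\infty(x-y)^{k-1}u^{(k)}(x)\,dx=u(y).\qquad□$$

### 5.3. Proof of Theorem 2.1

**Step 1: a pathwise bound.** Put $\beta_m=\|f-f_m\|^2$ and $R=\max_{m\in\mathcal M_n}(3Z_m-\mathrm{pen}(m))_+$. Fix $m\in\mathcal M_n$.

If $\hat m\le m$, the definition of $\hat m$ gives $\|\hat f_m-\hat f_{\hat m}\|^2=\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\mathrm{pen}(m)$. Thus
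$$\|\hat f_{\hat m}-f\|^2=\beta_m+\|\hat f_{\hat m}-f_m\|^2\le\beta_m+2\,\mathrm{pen}(m)+2Z_m\le\beta_m+3\,\mathrm{pen}(m)+R.$$

If $\hat m>m$, the definition gives
$$\mathrm{pen}(\hat m)-\mathrm{pen}(m)\le\sum_{m\le j<\hat m}\hat a_j^2\le2\beta_m+2Z_{\hat m}.$$
Since $3Z_{\hat m}\le\mathrm{pen}(\hat m)+R$, it follows that $Z_{\hat m}\le2\beta_m+\mathrm{pen}(m)+R$. The loss is at most $\beta_m+Z_{\hat m}$.

In both cases $\|\hat f_{\hat m}-f\|^2\le3(\beta_m+\mathrm{pen}(m))+R$. It remains to bound $\mathbb ER$.

**Step 2: one moment.** The variable $n\eta_j$ is a sum of $n$ i.i.d. centred terms, bounded by $3$ and with variance $\sigma_j^2\le\mathbb E\varphi_j(Y)^2$. Expand its $2p$-th power. A product has nonzero mean only if each of its indices appears at least twice, so that it has $r\le p$ distinct indices. There are at most $r^{2p}n^r$ such products, each with mean at most $3^{2p}\sigma_j^{2r}$ in absolute value. Hence
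$$(\mathbb E\eta_j^{2p})^{1/p}\lesssim(1+n\sigma_j^2)/n^2 .$$

We have $\mathbb E(Y^{-1/2})=\mu\,\mathbb E(U^{-1/2})\lesssim\mu$, and $m\le n/\rho_1^2$ for $m\in\mathcal M_n$. So (7), Minkowski's inequality and Lemma 2.1 give
$$(\mathbb EZ_m^p)^{1/p}\lesssim\frac{\rho_m^2}n\Big(\frac{m+k}n+\sqrt{8(m+k)}\;\mathbb E(Y^{-1/2})\Big)\lesssim(1+\mu)\frac{\rho_m^2\sqrt m}n .$$
Finally, $(a-b)_+\le a^p/b^{p-1}$ for $a\ge0$ and $b>0$. Therefore
$$\mathbb ER\le\sum_{m\in\mathcal M_n}\frac{3^p\,\mathbb EZ_m^p}{\mathrm{pen}(m)^{p-1}}\lesssim\frac{(1+\mu)^p\kappa^{1-p}}n\sum_{m\ge1}\rho_m^2m^{1-p/2}.$$
By (6) and the choice $p=4k+6$, the terms of the last series are $\lesssim m^{-2}$. □

### 5.4. Proof of Proposition 2.2

By Proposition 2.1(i), $n\,\mathbb EZ_m\le\mathbb EV(Y)$, where
$$V(y)=\sum_{j<m}(T\varphi_j)(y)^2=\sup_{g\in B_m}(Tg)(y)^2 .$$
Since $Y\le X$ and $\mathbb E(U^{-1/2})<\infty$, it suffices to prove
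$$V(y)\lesssim m^{k+1/2}y^{-1/2}(1+y\wedge m)^k. \tag{9}$$
For $y\ge m$, this follows from $TB_m\subset\rho_mB_{m+k}$, (6) and Lemma 2.1.

Let $y\le m$, and put $M_r=\sup_{g\in B_m}|\Theta^rg(y)|$. As $T$ is a polynomial of degree $k$ in $\Theta$, it is enough to show
$$M_r^2\lesssim\sqrt{m/y}\,\big(m(1+y)\big)^r,\qquad 0\le r\le k. \tag{10}$$
The case $r=0$ is Lemma 2.1. For $g\in B_m$ we have $(\Theta g)'=xg-Ag$ and, by (5), $Ag\in2mB_m$. Hence
$$(\Theta g)(y)^2=2\int_0^yxg'\,(xg-Ag)\,dx\le2\sqrt{2my}\,(y+2m)\le6m\sqrt{2my},$$
which gives the case $r=1$. Next, $\Theta^2g=x^2g-xAg$ and $\Theta(x^ah)=x^a(\Theta+a)h$, so
$$\Theta^{r+2}g=x^2(\Theta+2)^rg-x(\Theta+1)^rAg .$$
As $y^2\le my$, this yields $M_{r+2}\lesssim my\max_{i\le r}M_i$, and (10) follows by induction. □

### 5.5. Proof of Proposition 3.1

Let $f\in\mathcal F$ and $a_j=a_j(f)$. Since $|a_0|\le\sqrt2$, we have $\sum_j(j+1)^sa_j^2\lesssim1$. As $s>1$, it follows that $\|f\|_\infty\le\sqrt2\sum_j|a_j|\lesssim1$. We also claim that
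$$\int_0^\infty x^sf(x)^2\,dx\lesssim1. \tag{11}$$

We use a standard interpolation argument. Fix an integer $q>s/2$. By (3), $x^q\varphi_j$ is a combination of the $\varphi_\ell$ with $|\ell-j|\le q$, with coefficients $O((j+1)^q)$. For $t>0$, let $g=\sum_{j+1\le t}a_j\varphi_j$. Then
$$\int_t^\infty f^2\le2\|f-g\|^2+2t^{-2q}\|x^qg\|^2\lesssim\sum_ja_j^2\min\Big(1,\frac{j+1}t\Big)^{2q}.$$
Multiply by $st^{s-1}$ and integrate over $t>0$. This gives $\int x^sf^2\lesssim\sum_j(j+1)^sa_j^2$, and so (11).

Now use the bound on $\|f\|_\infty$ on $[0,1]$, and the Cauchy-Schwarz inequality with (11) on $[1,\infty)$:
$$\mathbb E\big[X^{-1/2}(1+X\wedge m)^k\big]\lesssim1+\Big(\int_1^\infty(x\wedge m)^{2k}x^{-s-1}\,dx\Big)^{1/2}\lesssim J_m .$$
The squared bias is at most $Dm^{-s}$. By Proposition 2.2, the risk of $\hat f_m$ is therefore $\lesssim m^{-s}+m^{k+1/2}J_m/n$. Take $m=m_n$ and apply (8). □

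### 5.6. Proof of Theorem 3.1

Put $m=m_n$, and define a set of scales by
$$\mathcal T=\{1\}\ \text{ if } s>2k,\qquad \mathcal T=\{1,9,9^2,\dots,m\}\ \text{ if } s=2k,\qquad \mathcal T=\{m\}\ \text{ if } s<2k .$$
Let $L$ be its cardinality. The intervals $[t/2,4t]$, $t\in\mathcal T$, are disjoint, and in all three cases
$$\sqrt L\;t^{k-s/2}=J_m\qquad\text{for all }t\in\mathcal T. \tag{12}$$

**Lemma 5.1.** *Let $q=\lceil s/2\rceil$. For $t\in\mathcal T$, let $g_t$ be smooth and supported in $[t/2,4t]$. Suppose that $|g_t^{(i)}|\le c_th_t^{s-i}$ for $0\le i\le2q$, where $0<h_t\le1$. Then $g=\sum_tg_t$ satisfies $|g|_s^2\lesssim\sum_tc_t^2t^{s+1}$.*

*Proof.* For any smooth $v$,
$$(Av)^{(i)}=xv^{(i)}+iv^{(i-1)}-xv^{(i+2)}-(i+1)v^{(i+1)}.$$
So each application of $A$ to $g_t$ uses two derivatives, does not enlarge the support, and multiplies the bounds by at most $Ct/h_t^2$. Thus
$$\|g_t\|^2\lesssim c_t^2h_t^{2s}t,\qquad\|A^qg_t\|^2\lesssim c_t^2h_t^{2s}t\,(t/h_t^2)^{2q}.$$
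Integration by parts and (5) give $\sum_jj^{2q}a_j(g)^2\le\|A^qg\|^2$.

If $s=2k$, then $s=2q$, and we conclude from $\|A^qg\|^2=\sum_t\|A^qg_t\|^2$. Otherwise $\mathcal T$ has one element, and we conclude from Hölder's inequality $|g|_s^2\le\|g\|^{2-s/q}\|A^qg\|^{s/q}$. □

**Step 1: the alternatives.** Fix a smooth $\chi\ge0$, supported in $[1/2,4]$ and equal to $1$ on $[1,3]$. Fix also a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. The number $\varepsilon\in(0,1)$ will be chosen small, depending only on $(k,s,D)$, and the implied constants below do not depend on it. For $t\in\mathcal T$, put
$$b_t=\varepsilon L^{-1/2}t^{-(s+1)/2},\qquad h_t=\sqrt{t/m}\le1 .$$
Cut $[t,2t]$ into cells $I=[x_I,x_I+h_t]$. Their number is the integer $t/h_t=\sqrt{mt}$. For each cell, let
$$u_I(x)=\varepsilon b_th_t^{s+k}t^{-k}\,\psi\Big(\frac{x-x_I}{h_t}\Big),\qquad w_I(x)=\frac{\varepsilon b_th_t^s}{k!}\Big(-\frac xt\Big)^k\psi^{(k)}\Big(\frac{x-x_I}{h_t}\Big).$$
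By Proposition 2.1(ii), $Kw_I=u_I$, and so $\int w_I=\int u_I=0$. Since $1\le x/t\le2$ on $I$,
$$|w_I^{(i)}|\lesssim\varepsilon b_th_t^{s-i}\quad(0\le i\le2q),\qquad\|w_I\|^2\gtrsim\varepsilon^2b_t^2h_t^{2s+1}. \tag{13}$$
For $\theta=(\theta_I)$, with one coordinate $\theta_I\in\{0,1\}$ for each cell, define
$$f_\theta(x)=\lambda e^{-x}+\sum_{t\in\mathcal T}b_t\chi(x/t)+\sum_I\theta_Iw_I(x),\qquad\lambda=1-\sum_{t\in\mathcal T}b_tt\int\chi .$$

Then $\int f_\theta=1$. Since $s>1$, we have $\sum_tb_tt\le\varepsilon\sum_{i\ge0}9^{-i(s-1)/2}\lesssim\varepsilon$. So, for small $\varepsilon$, $\lambda\ge0$ and $|w_I|\le b_t/2$. Hence $f_\theta$ is a density, and $f_\theta\ge b_t/2$ on $[t,3t]$.

Next, $|e^{-x}|_s=0$, because $e^{-x}$ is a multiple of $\varphi_0$. Apply Lemma 5.1 to the first sum in $f_\theta$, with $1$ in place of $h_t$, and to the second sum, using (13). This gives $|f_\theta|_s^2\lesssim\sum_tb_t^2t^{s+1}=\varepsilon^2$. Thus $f_\theta\in\mathcal F$ for small $\varepsilon$.

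**Step 2: neighbours are hard to distinguish.** For $y\in[t,2t]$,
$$Kf_\theta(y)=\mathbb E[U^{-1}f_\theta(y/U)]\ge\tfrac12b_t\,\mathbb P(U\ge2/3)=\tfrac12\,3^{-k}b_t .$$
Let $\theta$ and $\theta'$ differ only at one cell $I\subset[t,2t]$. Then $Kf_\theta-Kf_{\theta'}=\pm u_I$. By (12) and (8),
$$\int\big(\sqrt{Kf_\theta}-\sqrt{Kf_{\theta'}}\big)^2\le\int_I\frac{u_I^2}{Kf_\theta}\lesssim\varepsilon^2b_th_t^{2s+2k+1}t^{-2k}=\frac{\varepsilon^3}{m^{s+k+1/2}J_m}\le\frac{\varepsilon^3}n .$$
Fix $\varepsilon$ so small that the left side is also at most $1/n$. The densities $Q_\theta$ and $Q_{\theta'}$ of the $n$-sample then satisfy
$$\int\sqrt{Q_\theta Q_{\theta'}}\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12 .$$

**Step 3: summing over the cells.** Put $\ell_I(\theta)=\|(\tilde f-f_\theta)\mathbf 1_I\|$. For $\theta,\theta'$ as in Step 2, $\|w_I\|\le\ell_I(\theta)+\ell_I(\theta')$. Integrate this against $\sqrt{Q_\theta Q_{\theta'}}$ and use the Cauchy-Schwarz inequality:
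$$\tfrac12\|w_I\|\le\big(\mathbb E_\theta\ell_I(\theta)^2\big)^{1/2}+\big(\mathbb E_{\theta'}\ell_I(\theta')^2\big)^{1/2}.$$
The average of $\mathbb E_\theta\ell_I(\theta)^2$ over all $\theta$ is therefore at least $\|w_I\|^2/16$. Summing over the cells and using (13), we get
$$\max_\theta\mathbb E_\theta\|\tilde f-f_\theta\|^2\ge\frac1{16}\sum_I\|w_I\|^2\gtrsim\varepsilon^2\sum_{t\in\mathcal T}b_t^2h_t^{2s}t=\varepsilon^4m^{-s}.$$
By (8), $m^{-s}\asymp r_n$. □

## References

1. Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* **296**, 1021-1024.
2. Baraud, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117**, 467-493.
3. [BCG] Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **10**, 3114-3152.
4. Belomestny, D., Comte, F. and Genon-Catalot, V. (2017). Correction to: Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* **11**, 4845-4850.
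5. Brenner Miguel, S., Comte, F. and Johannes, J. (2020). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. arXiv:2009.10547.
6. Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* **47**, 273-296.
7. Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* **10**, 187-220.
8. Mabon, G. (2015). Adaptive deconvolution on the nonnegative real line. Preprint hal-01076927.
9. Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.
10. Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
11. Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* **76**, 751-761.
12. Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* **23**, 189-207.
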